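# Noise, Adaptivity, and Compression at the Edge of Stability: An Exact SDE and Its Power Laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic differential equations (SDEs) are standard models of stochastic optimizers, but their justification requires the update to be linearly stable. We determine the exact continuous-time limit when the iterates can reach the edge of stability. The loss has a valley of minimizers, the effective stepsize is fixed, and the number of clients tends to infinity. We prove that SGD, its distributed compressed and sign variants, heavy ball, RMSProp, and Adam converge to one explicit SDE. Its drift is infinite on the edge. Its solution can nevertheless touch the edge, and it is pathwise unique for any number of critical Hessian eigenvalues. In this limit, gradients become heavy-tailed even when the noise is additive and Gaussian. We give the tail index in closed form in terms of the noise, the compression, and the adaptivity. For isotropic noise without adaptivity we also find the equilibrium law, whose gradient tail is cubic.

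## 1 Introduction

Neural networks are commonly trained at the *edge of stability*, where the largest curvature is close to the most that the stepsize tolerates (Cohen et al., 2021, 2022). Three effects matter there:

1. **Batch noise** excites the nearly unstable directions. It also moves the iterates randomly toward and away from instability.
2. **Compression** changes the size and the directions of this noise.
3. **Adaptivity** makes the threshold itself respond to the oscillations.

**What existing models miss.** Compagnoni et al. (2025) observed that the classical SDEs of Li et al. (2017) impose no stepsize restriction, and asked for models that are faithful to stability. They add a curvature term that restores the threshold on quadratics. Their model is linked to the optimizer by a small-stepsize approximation, which gives no information near the threshold. The *central flows* of Cohen et al. (2025) do describe the edge, but they are deterministic and derived informally. Their authors leave a stochastic analogue as an open question.

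**Our approach: take the limit at a fixed stepsize.** We let the noise variance tend to zero and follow the iterates for a number of steps inversely proportional to it. Classical averaging fails at the edge because the fast oscillations stop mixing. The averaged drift is singular and in general not a gradient. The edge also has corners, where several eigenvalues are critical.

**Contributions.**

1. **Conceptual: the exact SDE.** We prove a diffusion limit for the discrete iterates that remains valid on the edge. It covers momentum, adaptivity, and compression (Theorem 4.1).
2. **Technical: uniqueness through the corners.** A monotonicity inequality for Lyapunov equations gives pathwise uniqueness, with no gap assumed between the top eigenvalues (Lemma C.1).
3. **Practical: one index for the three effects.** An explicit number $\varkappa>2$ decides which moments of the gradient are finite and whether the edge is reached (Theorem 4.2).
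4. **Practical: the equilibrium law.** For isotropic noise we compute the long-run law of the iterates (Theorem 4.3).

**Table 1.** Descriptions of optimizers near the stability threshold.

| Reference | Noise | At the edge | Several critical eigenvalues | Justification |
|---|---|---|---|---|
| Li et al. (2017); Compagnoni et al. (2025) | ✓ | ✗ | ✗ | small stepsize |
| Li et al. (2022); Li et al. (2025) | ✓ | ✗ | ✗ | small stepsize |
| Lyu et al. (2022); Damian et al. (2023) | ✗ | ✓ | ✗ | tracking theorems |
| Liao et al. (2026) | ✓ | ✓ | ✗ | local analysis |
| Cohen et al. (2025); Berthier (2026) | ✗ | ✓ | ✓ | formal |
| **This work** | ✓ | ✓ | ✓ | limit theorem |

## 2 Related work

**SDEs along a valley.** Noise moves SGD along a manifold of minimizers (Blanc et al., 2020). Building on Katzenberger (1991), Li et al. (2022) derived the limiting diffusion for vanishing stepsizes, and Li et al. (2025) treated Adam. For label noise and stepsizes below the threshold, Damian et al. (2021) found a log-determinant regularizer. These results need the directions transverse to the valley to contract.

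**The edge of stability.** Damian et al. (2023) showed that oscillations reduce sharpness through the third derivative of the loss. Our Lyapunov function builds on this mechanism. Lyu et al. (2022) proved a limiting flow with one critical eigenvalue. Liao et al. (2026) extended self-stabilization to SGD and derived a noise-induced sharpness gap. Regis and Chewi (2026) and Marion (2026) proposed further deterministic models. The scaling $f=g+\epsilon h$ used below is the one in which Berthier (2026) formally derives the central flow.

**Heavy tails.** Power laws in SGD are usually attributed to multiplicative noise (Gürbüzbalaban et al., 2021; Hodgkinson and Mahoney, 2021). Ours need none. They are closer to the physical idea that slowly sweeping an instability produces power laws (Sornette, 1994).

**Positioning.** The new points are a diffusion limit on the closed stable set, its well-posedness at corners, and the resulting tail index and equilibrium law. The positivity computation in Lemma C.1 comes from interior-point methods (Shida et al., 1998). The weighted Gronwall argument is in the spirit of the theory of reflected diffusions (Lions and Sznitman, 1984).

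## 3 Preliminaries

**Landscape.** Let $f_\epsilon=g+\epsilon h$ with $g,h\in C^\infty(\mathbb R^d)$. The case $h=0$ is allowed. Let $M$ be a smooth embedded submanifold of positive dimension on which
$$\nabla g=0,\qquad H:=\nabla^2g\succeq0,\qquad \ker H(x)=T_xM .$$
No global smoothness constant is needed.

**Algorithms.** Fix $\beta\in[0,1)$ and $\gamma>0$. The state $y_k=(x_k,m_k,\nu_k)$ follows
$$
\begin{aligned}
G_k&=\Psi(\nabla f_\epsilon(x_k))+\sqrt\epsilon\,\xi_{k+1},& m_{k+1}&=\beta m_k+(1-\beta)G_k,\\
\nu_{k+1,i}&=(1-\gamma\epsilon)\nu_{k,i}+\gamma|E_iG_k|^2,& x_{k+1}&=x_k-D(\nu_{k+1})m_{k+1}.
\end{aligned}\tag{1}
$$
Here $\Psi$ is smooth and $\Psi(p)=p+O(|p|^3)$ near $0$. There are two cases.

- *Non-adaptive:* $\nu$ is absent and $D=\eta D_0$ for a fixed $D_0\succ0$.
- *Adaptive:* the $E_i$ project onto the blocks of a partition of the coordinates, and $D(\nu)=\sum_i\phi(\nu_i)E_i$. The function $\phi$ is smooth on $(0,\infty)$, with $\phi>0$ and $\phi'<0$.

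**Noise assumptions.** Given the past, the law of $\xi_{k+1}$ depends only on $(\epsilon,x_k)$. It has mean zero, and its fourth moment is bounded uniformly in $\epsilon$ and locally uniformly in $x_k$. It converges weakly to $\mathcal N(0,C(x))$ as $\epsilon\to0$ and $x_k\to x\in M$. The map $C^{1/2}$ is locally Lipschitz on $M$.

**Examples.** Take $N=1/\epsilon$ independent clients.

- *Distributed compressed SGD (DCSGD).* Suppose that the client noise has covariance $C_0$, and that unbiased sparsification keeps each coordinate independently with probability $1/(1+\omega)$. Then $\Psi=\mathrm{id}$, $D=\eta I$, and $C=C_0+\omega\operatorname{diag}C_0$.
- *Distributed SignSGD.* Suppose that the client noise has independent symmetric coordinates, with smooth distribution functions $F_j$ and $l_j=2F_j'(0)>0$. Then $\Psi_j(p)=(2F_j(p_j)-1)/l_j$, $D=\eta\operatorname{diag}(l_j)$, and $C=\operatorname{diag}(l_j^{-2})$. The client noise needs no moments, so it may be Cauchy.
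- *Adam.* Singleton blocks and $\phi(\nu)=\eta/\sqrt\nu$ give Adam without bias correction. Its learning rate is $\eta\sqrt\epsilon$, its second-moment estimate is $\epsilon\nu$, and $\beta_2=1-\gamma\epsilon$. RMSProp is the case $\beta=0$.

**The stable set.** Let $\mathcal M$ be the set of states with $x\in M$, $m=0$, and all $\nu_i>0$. Write its points as $z=(x,\nu)$, and put
$$\tau=\frac{2(1+\beta)}{1-\beta},\qquad Y=\tau D^{-1}-H,\qquad \Delta=\tau-\lambda_{\max}(DH).$$
The *stable set* is $\mathcal S=\{\Delta\ge0\}=\{Y\succeq0\}\subset\mathcal M$, and the *edge* is $\{\Delta=0\}$. We assume that $C$ is positive definite on $\ker Y$ at every edge point. A dot denotes the derivative along a tangent vector $\dot z$ of $\mathcal M$.

**Definition 3.1.** The algorithm is *regular* if every edge point has a tangent vector $\dot z$ with $\dot Y\succ0$ on $\ker Y$.

Adaptive algorithms are always regular. Non-adaptive ones are regular for almost every $\eta$ (Lemma A.1). We assume regularity throughout.

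**The SDE.** Let $\pi_\nu$ be the nearest-point projection onto $M$ for the inner product $D^{-1}$, and let $P=\partial_x\pi_\nu$ on $M$. The linearized oscillation of $(x,m)$ around the valley has transition matrix, noise input, and covariance
$$
\mathcal A=\begin{pmatrix}I-(1-\beta)DH&-\beta D\\(1-\beta)H&\beta I\end{pmatrix},\quad
\mathcal B=\begin{pmatrix}PD-(1-\beta)D\\(1-\beta)I\end{pmatrix},\quad
\Sigma(z)=\sum_{j\ge0}\mathcal A^j\mathcal BC\mathcal B^\top(\mathcal A^\top)^j .
$$
The series converges when $\Delta>0$, and its trace is infinite on the edge (Lemma A.3). Write $\Sigma^{xx}$ for the upper left block of a matrix $\Sigma$. Listing the $x$-component and then the $\nu_i$-components, define
$$
\begin{aligned}
b&=\Big(-PD\nabla h+\tfrac12\partial_x^2\pi_\nu[DCD],\ \ \gamma\big(\operatorname{tr}(E_iC)-\nu_i\big)\Big),\qquad s=\big(-PDC^{1/2},\,0\big),\\
\mathcal R_z[\Sigma]&=\Big(-\tfrac12PD\,\nabla^3g[\Sigma^{xx}],\ \ \gamma\operatorname{tr}(E_iH\Sigma^{xx}H)\Big).
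\end{aligned}
$$
The limiting SDE is
$$dZ_t=\big(b(Z_t)+\mathcal R_{Z_t}[\Sigma(Z_t)]\big)\,dt+s(Z_t)\,dW_t.\tag{2}$$
A *solution* is a continuous adapted process in $\mathcal S$ that satisfies (2) and for which $\operatorname{tr}\Sigma(Z_t)$ is locally integrable. For compact $\mathcal C\subset\mathcal M$, let $T_{\mathcal C}$ be its exit time from $\mathcal C$.

## 4 Theoretical Results

**Overview.** We first state the limit theorem, and then derive the tails and the equilibrium from it. The proofs are in the appendices.

### 4.1 The Exact Limit

**Theorem 4.1 (diffusion limit up to and on the edge).** Suppose that $y_0\to z_0\in\mathcal S$ as $\epsilon\to0$.

(a) Equation (2) has a pathwise unique strong solution from $z_0$, defined up to time $\sup_{\mathcal C}T_{\mathcal C}$. This time is infinite if $\mathcal S$ is compact.

(b) For every $T<\infty$ and every compact $\mathcal C$, the iterates and $Z$ can be coupled so that
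$$\sup_{t\le T\wedge T_{\mathcal C}}|y_{\lfloor t/\epsilon\rfloor}-Z_t|\to0\quad\text{in probability}.$$

(c) For almost every $t$, on $\{t<T_{\mathcal C}\}$ and jointly with the path up to time $t$, the vector $\epsilon^{-1/2}\nabla f_\epsilon(x_{\lfloor t/\epsilon\rfloor})$ converges in law to a vector $\Gamma_t$. Given this path, $\Gamma_t\sim\mathcal N(0,H\Sigma^{xx}H)$, with the coefficients evaluated at $Z_t$.

**Takeaways.** **(i)** Stability is a conclusion. Parts of the valley may be unstable, and the iterates keep themselves out of them. **(ii)** The limit needs no reflection term, because its singular drift confines it. **(iii)** Any number of eigenvalues may reach the threshold together, and $C$ need not commute with $H$.

### 4.2 Heavy Tails from Light-Tailed Noise

Call an edge point $z_*$ *simple* if $\ker Y(z_*)$ is spanned by one vector $\mathbf w$. Normalize it by $\mathbf w^\top D^{-1}\mathbf w=1$, and put $\mathbf n=PD\nabla^3g[\mathbf w,\mathbf w]$. Thus $\mathbf w$ is the direction of oscillation, and $\mathbf n$ is the direction along the valley in which the sharpness grows. Define
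$$\varkappa=2+\frac{\mathbf w^\top C\mathbf w}{\mathbf n^\top C\mathbf n}\Big(\mathbf n^\top D^{-1}\mathbf n+2\gamma\tau^3\sum_i|\phi'(\nu_i)|\,|E_iD^{-1}\mathbf w|^4\Big).\tag{3}$$
The sum is absent in the non-adaptive case. We set $\varkappa=\infty$ if $\mathbf n^\top C\mathbf n=0$.

**Theorem 4.2 (tail index).** Let $z_*$ be a simple edge point, $\mathcal C$ a compact neighborhood of it, and $q,T>0$. For a neighborhood $U$ of $z_*$, put
$$I_q=\mathbb E\int_0^{T\wedge T_{\mathcal C}}\mathbf 1_U(Z_t)\,|\Gamma_t|^q\,dt .$$
For every sufficiently small $U$, the following hold for starting points with $\Delta(z_0)>0$.

(a) If $q<\varkappa$, then $I_q<\infty$. If $\varkappa>4$, then almost surely $Z$ does not touch the edge in $U$ before time $T\wedge T_{\mathcal C}$.

(b) Let $z_0$ be sufficiently close to $z_*$. If $q>\varkappa$, then $I_q=\infty$. If $\varkappa<4$, then with positive probability $Z$ touches the edge in $U$ by time $T\wedge T_{\mathcal C}$.

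**Takeaways.** For DCSGD, writing $\hat{\mathbf w},\hat{\mathbf n}$ for the unit vectors, (3) becomes
$$\varkappa=2+\frac{\hat{\mathbf w}^\top(C_0+\omega\operatorname{diag}C_0)\hat{\mathbf w}}{\hat{\mathbf n}^\top(C_0+\omega\operatorname{diag}C_0)\hat{\mathbf n}} .$$

**(i) The shape of the noise sets the index.** Rescaling $C$ leaves $\varkappa$ unchanged. Noise along $\mathbf w$ lightens the tails, and noise along $\mathbf n$ makes them heavier.

**(ii) Compression can make the edge reachable.** If $C_0$ has constant diagonal, then $\varkappa\to3$ as $\omega\to\infty$, even when $\varkappa=\infty$ without compression.

**(iii) Adaptivity lightens the tails.** At a given edge point it adds a positive term proportional to $\gamma$. For large $\gamma$ the edge cannot be reached near that point.

### 4.3 The Equilibrium Law

Let $\det'$ denote the product of the nonzero eigenvalues.

**Theorem 4.3 (equilibrium and cubic law).** Let $D=\eta I$ and $C=\sigma^2I$ with $\sigma>0$. Suppose that $\mathcal S$ is compact, that $\{\Delta>0\}$ is connected, and that $y_0\to z_0\in\mathcal S$. Let $k$ be uniform on $\{0,\dots,n_\epsilon\}$ and independent of the iterates, where $\epsilon^{-1}\ll n_\epsilon\ll\epsilon^{-3/2}$. Then $(x_k,\epsilon^{-1/2}\nabla f_\epsilon(x_k))$ converges in law to $(X,\Gamma)$, where
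$$X\sim\mu\ \propto\ \mathbf 1_{\mathcal S}\,e^{-2h/(\eta\sigma^2)}\sqrt{\frac{\det(\tau I-\eta H)}{\det'H}}\;d\mathrm{vol}_M,\qquad
\Gamma\mid X\sim\mathcal N\Big(0,\tfrac{\tau\eta\sigma^2}2H(\tau I-\eta H)^{-1}\Big).\tag{4}$$
If the edge contains a simple point, then $\mathbb P(|\Gamma|>R)\asymp R^{-3}$ as $R\to\infty$.

**Takeaways.** **(i)** The exponent $3$ does not depend on the loss, the dimension, or the momentum. It already occurs for SGD with Gaussian noise on $g=\frac12(x_1x_2-1)^2$, with $\eta<1$ and $M$ one branch of the hyperbola.

**(ii)** Formula (4) tests earlier models. For $\beta=0$, the SDE of Compagnoni et al. (2025) is a Langevin diffusion for $f-\frac\eta4|\nabla f|^2$. On compact parts of $\{\Delta>0\}$, Laplace's method gives its Gibbs weight the factor $\det(2I-\eta H)^{-1/2}$. The first-order SDE has no such factor, and the true factor is $\det(2I-\eta H)^{+1/2}$. Their correction thus places the threshold correctly, but it attracts mass to the edge, whereas SGD is repelled from it.

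## 5 Conclusion

**Conceptual contribution.** At a fixed stepsize, the optimizer itself selects a stability-faithful SDE. One equation covers compressed, signed, momentum, and adaptive updates.

**Practical implications.** Near the threshold, bursts of the gradient follow a power law. Formula (3) shows how each design choice changes its exponent.

**Limitations.** We assume a smooth valley in fixed dimension, and we give no rate in $\epsilon$. Since $N\to\infty$ with $\omega$ fixed, the multiplicative part of the noise vanishes, so we do not capture the shift of the threshold when $\omega\asymp N$. The power laws describe the limiting distribution, and we leave the cases $q=\varkappa$ and $\varkappa=4$ open. When $\mathcal S$ is not compact, as for adaptive methods, the results hold up to exit from compact sets.

## Appendix A. Theoretical Framework

Matrix norms $|\cdot|$ and inner products are Frobenius, and $\|\cdot\|$ is the operator norm. We write $\mathbb E_k$ for the expectation given the first $k$ steps. Put $\bar\beta=\beta/(1-\beta)$ and
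$$\mathcal N_z=\{(\delta,m):\ \delta-\bar\beta Dm\in D(T_xM)^\perp\}.$$
This space is complementary to $T_xM\times\{0\}$, is invariant under $\mathcal A$, and contains the range of $\mathcal B$. On a tubular neighborhood $\mathcal U$ of $\mathcal M$, every state therefore splits smoothly as
$$y=z+u,\qquad z=\big(\pi_\nu(x-\bar\beta Dm),\nu\big),\qquad u=(\delta,m)\in\mathcal N_z .$$

Fix an open set $\Omega\ni z_0$ that is relatively compact in $\mathcal U$, and let $k_\Omega$ be the first $k$ with $y_k\notin\Omega$. The constants $c,K>0$ may change from line to line. They are uniform on a compact neighborhood of $\overline\Omega$. Locally defined functions are extended by smooth cutoffs.

**Lemma A.1 (regularity).** Adaptive algorithms are regular, and non-adaptive ones are regular for almost every $\eta$. Under regularity, for small $r$ and locally uniformly:

(i) every $z\in\mathcal S$ is within distance $r$ of a point $z^\circ\in\mathcal M$ with $\Delta(z^\circ)\ge cr$;

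(ii) $\mathrm{vol}\{0\le\Delta\le r\}\le Kr$.

*Proof.* In the adaptive case, take $\dot x=0$ and all $\dot\nu_i=1$. Then $\dot Y\succ0$.

In the non-adaptive case, suppose that regularity fails at $x$. By separation there is a $d\times d$ matrix $V\ne0$ with $YV=0$ and $\langle\dot H,VV^\top\rangle=0$ for every tangent vector. After rescaling, $(x,V)$ is a critical point of $\operatorname{tr}(V^\top H(x)V)$ on $M\times\{\operatorname{tr}(V^\top D_0^{-1}V)=1\}$, with critical value $\tau/\eta$. By Sard's theorem, such $\eta$ form a null set.

At an edge point, regularity gives $\dot Y+LY\succ0$ for large $L$. Extend $\dot z$ to a vector field with $\dot Y+LY\succeq cI$ nearby. Along its flow, $\frac d{dt}(e^{Lt}Y)\succeq cI$. A trajectory started in $\mathcal S$ thus has $\Delta\ge ct$ for small $t$. Compactness gives (i), and Fubini's theorem in flow boxes gives (ii). ∎

Write (1) as $y_{k+1}=\mathcal F(y_k,\epsilon,\sqrt\epsilon\,\xi_{k+1})$, and let $F=\mathcal F(\cdot,0,0)$.

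**Lemma A.2 (one step).** We have
$$z(F(y))=z+\mathcal R_z[uu^\top]+O(|u|^3),\qquad u(F(y))=\mathcal Au+O(|u|^2),\tag{5}$$
$$u_{k+1}=\mathcal Au_k+\sqrt\epsilon\,\mathcal B\xi_{k+1}+O\big(|u_k|^2+\epsilon(1+|\xi_{k+1}|^2)\big).\tag{6}$$
As $\epsilon\to0$ and $u_k\to0$,
$$\mathbb E_kz_{k+1}=z(F(y_k))+\epsilon b+o(\epsilon),\qquad \operatorname{Cov}_k(z_{k+1})=\epsilon ss^\top+o(\epsilon).\tag{7}$$
If $\varphi$ is smooth and constant outside a compact set, then $\mathbb E_k\varphi(y_{k+1})=\varphi(F(y_k))+O(\epsilon)$. The martingale part $\mathsf M$ of $\varphi(y_k)$ or of $|\varphi(y_k)|$, stopped on leaving the compact neighborhood, satisfies
$$\mathbb E\max_{k\le n}|\mathsf M_k|^4\le K(n\epsilon)^2.\tag{8}$$

*Proof.* A superscript $+$ denotes the next iterate. For $\bar x=x-\bar\beta D(\nu)m$, the recursion gives
$$\bar x^+=\bar x-D(\nu)G+O\big(|\nu^+-\nu|(|m|+|G|)\big).\tag{9}$$
Under $F$ we have $G=H\delta+\frac12\nabla^3g[\delta,\delta]+O(|u|^3)$ and $\nu_i^+-\nu_i=\gamma|E_iH\delta|^2+O(|u|^3)$. The point $\bar x-DH\delta$ lies in the same fiber of $\pi_\nu$ as $\bar x$. Near this point, $\partial_x\pi_\nu=P+O(|u|)$ and $\partial_\nu\pi_\nu=O(|u|)$. This proves the first formula in (5). The second holds because $\mathcal A$ is the linearization of $F$ in $(x,m)$.

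The function $\varphi(\mathcal F(y,\epsilon,\zeta))$ is constant for large $|\zeta|$, since $m^+$ is then large. Its derivatives are therefore bounded. Taylor's formula gives the bound on the mean. It also bounds the martingale increments by $K\sqrt\epsilon(1+|\xi|)$, and Burkholder's inequality gives (8).

Finally, evaluate derivatives at $y\in\mathcal M$ and $(\epsilon,\zeta)=0$. From (1) and (9),
$$\partial_\epsilon z^+=(-PD\nabla h,-\gamma\nu),\qquad \partial_\zeta z^+=(-PD,0),\qquad \partial_\zeta u^+=\mathcal B,$$
$$\partial_\zeta^2z^+[C]=\big(\partial_x^2\pi_\nu[DCD],\,2\gamma\operatorname{tr}(E_iC)\big).$$
Off $\mathcal M$ these derivatives change by $O(|u|)$. The covariance of $\xi$ converges to $C$ by the moment bound. This proves (6) and (7). ∎

Define the metric $\Theta=\operatorname{diag}\big(D^{-1},\,|\phi'(\nu_i)|/(2\tau\gamma)\big)$. In this metric, the force exerted by critical oscillations is normal to the edge. The next lemma makes this precise.

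**Lemma A.3 (charts).** Let $\bar z\in\mathcal S$ and $d_c=\dim\ker Y(\bar z)\ge0$. Near $\bar z$, the spaces $\mathcal N_z$ have smooth linear coordinates $v=(v_c,v_s)$, with $v_c\in\mathbb R^{d_c}$, such that the following hold.

(i) The map $\mathcal A$ becomes $A=\operatorname{diag}(A_c,A_s)$, where $\|A_s\|\le1-c$ and $A_c=(B-I)(B+I)^{-1}$. The matrix $B(z)$ is smooth and symmetric, and $B(\bar z)=0$. If $d_c\ge1$, then $\lambda_{\min}(B)=\Delta/2+O(\Delta^2)$.

(ii) The critical block $C_{cc}$ of $\mathcal BC\mathcal B^\top$ satisfies $C_{cc}\succeq cI$.

(iii) For every symmetric $\Sigma$ supported on $\mathcal N_z$ and every tangent $\dot z$,
$$\langle\mathcal R_z[\Sigma],\dot z\rangle_\Theta=\langle\dot B,\Sigma_{cc}\rangle+\ell_z(\dot z,J),\qquad J=(B\Sigma_{cc},\Sigma_{cs},\Sigma_{ss}),\tag{10}$$
where $\ell_z$ is bilinear and depends smoothly on $z$.

*Proof.* (i) Diagonalize $D^{1/2}HD^{1/2}$. Each zero eigenvalue contributes the eigenvalue $\beta$ to $\mathcal A|_{\mathcal N_z}$. Each eigenvalue $\lambda>0$ contributes the roots of
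$$a^2-\big(1+\beta-(1-\beta)\lambda\big)a+\beta=0 .$$
These lie in the open unit disk when $\lambda<\tau$, and they are $-1$ and $-\beta$ when $\lambda=\tau$. Let $a(\lambda)$ be the analytic branch with $a(\tau)=-1$. Then $a'(\tau)=-1$.

Let $O(z)$ be a smooth orthonormal basis of the spectral subspace for the $d_c$ eigenvalues near $\tau$. Put $V=D^{1/2}O$, $H_c=V^\top HV$, and $A_c=a(H_c)$. The map
$$v_c\mapsto\big(Vv_c,\ D^{-1}V(A_c^{-1}-I)v_c\big)$$
intertwines $A_c$ with $\mathcal A$. On the complementary spectral subspace, the spectral radius at $\bar z$ is below $1$. Choose a smooth basis of that subspace with $\|A_s(\bar z)\|<1$. With $B=(I+A_c)(I-A_c)^{-1}$, the identity $a'(\tau)=-1$ gives
$$\tau I-H_c=2B+B\chi(B)B\tag{11}$$
for an analytic function $\chi$. This proves (i).

(ii) At $\bar z$, the critical coordinate is $v_c=(1-\beta)^{-1}V^\top\big((1+\beta)D^{-1}\delta+\beta m\big)$. Hence $(\mathcal B\zeta)_c=-V^\top\zeta$ and $C_{cc}=V^\top CV\succ0$. Continuity gives (ii).

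(iii) Write $\equiv$ for equality up to terms linear in $J$ with smooth coefficients. Then $\Sigma^{xx}\equiv V\Sigma_{cc}V^\top$. The matrix $YV=D^{-1}V(\tau I-H_c)$ has $B$ as a right factor, and $V^\top YV=\tau I-H_c$. Differentiating (11) therefore gives
$$2\langle\dot B,\Sigma_{cc}\rangle\equiv\langle\dot Y,\Sigma^{xx}\rangle=-\langle\dot H,\Sigma^{xx}\rangle-\tau\langle\dot D,D^{-1}\Sigma^{xx}D^{-1}\rangle .$$
Since $\tau D^{-1}V=HV+YV$, the right side is
$$\equiv-\langle\dot H,\Sigma^{xx}\rangle-\tau^{-1}\langle\dot D,H\Sigma^{xx}H\rangle=2\langle\mathcal R_z[\Sigma],\dot z\rangle_\Theta .\qquad∎$$

We cover the relevant compact part of $\mathcal S$ by finitely many small charts. Every sufficiently small ball centered in that part lies in one chart.

## Appendix B. Stability of the Iterates

**Lemma B.1 (trapping).** Let $r$ be small, $y_0\in\Omega$, $\operatorname{dist}(y_0,\mathcal S)\le r$, and $n\epsilon\le cr^2$. With probability at least $1-K(n\epsilon)^2r^{-8}$,
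$$\max_{k\le n}|y_k-y_0|+\sum_{k<n}|u_k|^2\le Kr .$$

*Proof.* By Lemma A.1, choose $z^\circ$ with $|y_0-z^\circ|\le2r$ and $B^\circ:=B(z^\circ)\succeq crI$. In a chart, $F$ acts by $v^+=Av+Q_z[v,v]+O(|v|^3)$, where $Q_z$ is quadratic and smooth in $z$. Define
$$\mathcal V(y)=|z-z^\circ|^2_{\Theta(z^\circ)}+\tfrac12|v|^2-\tfrac12\langle Q_z[v,v],v\rangle .$$
Put $\varrho=|y-z^\circ|$ and $j=|Bv_c|+|v_s|$, so that $|Av+v|\le Kj$. Up to errors $O(\varrho j|v|+\varrho^2|v|^2)$, the three terms of $\mathcal V$ change under $F$ by
$$2\langle(B-B^\circ)v_c,v_c\rangle,\qquad \tfrac12\big(|Av|^2-|v|^2\big)-\langle Q_z[v,v],v\rangle,\qquad \langle Q_z[v,v],v\rangle .$$
The first expression uses (5), (10), and the fact that $z-z^\circ$ is tangent up to $O(\varrho^2)$. The other two use $Av=-v+O(j)$.

The cubic terms cancel. Since $A_c^2-I=-4B(I+B)^{-2}$,
$$\tfrac12\big(|Av|^2-|v|^2\big)\le-2\langle Bv_c,v_c\rangle+K|Bv_c|^2-c|v_s|^2 .$$
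So the terms $\langle Bv_c,v_c\rangle$, whose sign is unknown, cancel too. Moreover,
$$|Bv_c|^2\le2\|B^\circ\|\langle B^\circ v_c,v_c\rangle+K\varrho^2|v|^2,$$
and $\|B^\circ\|$ is small in a small chart. Young's inequality now yields
$$\mathcal V(F(y))-\mathcal V(y)\le-\langle B^\circ v_c,v_c\rangle-c|v_s|^2+K\varrho^2|v|^2 .\tag{12}$$

On a ball of fixed radius $2r_1$ we have $c_1\varrho^2\le\mathcal V\le c_2\varrho^2$. Blend $\mathcal V$ with a constant outside the ball of radius $r_1$, keeping $\mathcal V\ge c_1\min(\varrho,r_1)^2$. Fix $L$ with $c_1L^2>4c_2+2$.

For $\varrho\le Lr$ and small $r$, the right side of (12) is at most $-cr|u|^2$. By Lemma A.2, up to and including the first exit from $\{\varrho\le Lr\}$,
$$\mathcal V(y_k)+cr\sum_{i<k}|u_i|^2\le4c_2r^2+K\epsilon k+\mathsf M_k .$$
By (8), $\max_{k\le n}|\mathsf M_k|\le r^2$ with the stated probability. The right side is then at most $(4c_2+2)r^2$. This rules out an exit and bounds the sum. ∎

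**Lemma B.2 (confinement).** If $y_0\to z_0\in\mathcal S$ and $n_\epsilon=o(\epsilon^{-3/2})$, then $\max_{k\le n_\epsilon\wedge k_\Omega}\operatorname{dist}(y_k,\mathcal S)\to0$ in probability.

*Proof.* Fix a small $r$. Constants with subscript $r$ may depend on it. Call a time $k$ *good* if $\operatorname{dist}(y_k,\mathcal S)\le r$. Start from a good time in $\Omega$, relabeled $0$, and let $n=\lceil L_r\epsilon^{-1/2}\rceil$ with $L_r$ chosen below.

Apply Lemma B.1 for $2n$ steps. Outside an event of probability $K_r\epsilon$, the iterates stay within $Kr$ of $y_0$, hence in one chart, and $\sum_{k<2n}|u_k|^2\le Kr$. We claim that $[n,2n]$ contains a good time, outside another event of probability $K_r\epsilon$.

At a time that is not good, either $|u_k|\ge r/2$ or $\operatorname{dist}(z_k,\mathcal S)\ge r/2$. In the second case, compactness gives $\lambda_{\min}(B(z_k))\le-2\kappa$ for some $\kappa=\kappa_r>0$. Choose a smooth $\psi$ that equals $1$ below $-2\kappa$ and $0$ above $-\kappa$, and put $w=\psi(B)v_c$. Then $|A_cw|\ge(1+\kappa)|w|$. As in (6),
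$$w_{k+1}=A_cw_k+\sqrt\epsilon\,\zeta+O_r\big(|u_k|^2+\epsilon(1+|\xi_{k+1}|^2)\big),\qquad \zeta=\psi(B)(\mathcal B\xi_{k+1})_c .$$
In the second case, $\zeta$ is centered, has bounded fourth moment, and satisfies $\mathbb E_k|\zeta|^2\ge c$ by Lemma A.3(ii). Hence $\mathbb E_k|\zeta|\ge c$. Jensen's inequality and the triangle inequality give
$$\mathbb E_k|A_cw_k+\sqrt\epsilon\,\zeta|\ge\max\Big\{(1+\kappa)|w_k|,\ \tfrac12\sqrt\epsilon\,\mathbb E_k|\zeta|\Big\}\ge|w_k|+c_r\sqrt\epsilon .$$
For small $\epsilon$ it follows that
$$\mathbb E_k|w_{k+1}|\ge|w_k|+c_r\sqrt\epsilon-K_r|u_k|^2 .$$
This also holds when $|u_k|\ge r/2$, because $w$ is bounded.

If no time in $[n,2n]$ is good, summing gives $c_rL_r\le K_r+|\mathsf M_{2n}-\mathsf M_n|$, where $\mathsf M$ is the martingale part of $|w_k|$ and the constants do not depend on $L_r$. For large $L_r$ this forces $|\mathsf M_{2n}-\mathsf M_n|\ge1$. By (8), that has probability $O_r(\epsilon)$, which proves the claim.

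Restart at the first good time in $[n,2n]$ and repeat. There are at most $1+n_\epsilon/n$ rounds, so the total failure probability is $O_r(\epsilon+n_\epsilon\epsilon^{3/2})\to0$. On success, all iterates lie within $Kr$ of $\mathcal S$. Since $r$ is arbitrary, the lemma follows. ∎

## Appendix C. Proof of Theorem 4.1

### C.1 Uniqueness

**Lemma C.1 (monotonicity).** Let $B,B'\succ0$ and $cI\preceq R,R'\preceq KI$. Suppose that $BS+SB=R$ and $B'S'+S'B'=R'$. Then for every $\varrho\ge0$,
$$\langle B-B',S-S'\rangle+\varrho\,|BS-B'S'|\le K'\big(\varrho^2+|R-R'|^2\big),$$
where $K'$ does not depend on $B$ or $B'$.

*Proof.* Interpolate $B$ and $R$ linearly. In this proof, dots denote derivatives along the interpolation. Put $\mathsf L(X)=BX+XB$, $S=\mathsf L^{-1}R\succeq0$, and $U=\mathsf L^{-1}\dot B$. The operator $\mathsf L$ is self-adjoint, and $\mathsf L\dot S=\dot R-\dot BS-S\dot B$. Therefore
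$$\langle\dot B,\dot S\rangle=\langle U,\dot R\rangle-2\operatorname{tr}(UBUS)-\operatorname{tr}(U^2R)\le|U||\dot R|-c|U|^2 .$$

The maps $X\mapsto\mathsf L^{-1}(BX)$ and $X\mapsto\mathsf L^{-1}(XB)$ are contractions, as one sees in an eigenbasis of $B$. The matrix $\mathsf J=BS$ solves $\mathsf L\mathsf J=BR$, so $|\mathsf J|\le|R|$. Differentiate this equation, and use $R=\mathsf J+\mathsf J^\top$ and $B\mathsf J^\top=\mathsf JB$:
$$\mathsf L\dot{\mathsf J}=B\dot R+\dot B\mathsf J^\top-\mathsf J\dot B=B\big(\dot R+U\mathsf J^\top-\mathsf J^\top U\big)+\big(U\mathsf J-\mathsf JU\big)B .$$
Thus $|\dot{\mathsf J}|\le|\dot R|+4|R||U|$. Young's inequality gives $\langle\dot B,\dot S\rangle+\varrho|\dot{\mathsf J}|\le K'(\varrho^2+|\dot R|^2)$. Integrating proves the lemma. ∎

In a chart, at points with $\Delta>0$, the critical block of $\Sigma-\mathcal A\Sigma\mathcal A^\top=\mathcal BC\mathcal B^\top$ reads
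$$B\Sigma_{cc}+\Sigma_{cc}B=R:=\tfrac12(I+B)C_{cc}(I+B).\tag{13}$$
The blocks $\Sigma_{cs}$ and $\Sigma_{ss}$ are bounded and Lipschitz in $z$, because $\|A_c\|\le1$ and $\|A_s\|\le1-c$.

Take two such points $z,z'$. Put $e=z-z'$ and $\Xi=1+\operatorname{tr}\Sigma(z)+\operatorname{tr}\Sigma(z')$. Apply (10) at both points, and then Lemma C.1 with $\varrho=K|e|$:
$$
\begin{aligned}
\big\langle\mathcal R_z[\Sigma]-\mathcal R_{z'}[\Sigma'],e\big\rangle_{\Theta(z)}
&\le\langle B-B',\Sigma_{cc}-\Sigma'_{cc}\rangle+K|e|\,|B\Sigma_{cc}-B'\Sigma_{cc}'|+K\Xi|e|^2\\
&\le K\Xi|e|^2 .
\end{aligned}\tag{14}
$$
If the points share no chart, then $|e|\ge c$ and the final bound is immediate.

Let $Z,Z'$ be solutions with the same starting point and the same Brownian motion, stopped when either leaves a compact set. The maps $b$ and $s$ are Lipschitz there. Also $|d\Theta(Z)|\le K\Xi\,dt$, since $\Theta$ depends only on $\nu$. By Itô's formula and (14), the drift of $|Z-Z'|^2_{\Theta(Z)}$ is at most $K\Xi|Z-Z'|^2_{\Theta(Z)}$. Hence
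$$\exp\Big(-K\int_0^t\Xi\Big)\,|Z_t-Z'_t|^2_{\Theta(Z_t)}$$
is a nonnegative local supermartingale that starts at $0$. Since $\int_0^t\Xi<\infty$, we obtain $Z=Z'$.

### C.2 Tightness and identification

Stop the chain at $k_\Omega$, and put $\Lambda^\epsilon_t=\sum_{k<\lfloor t/\epsilon\rfloor\wedge k_\Omega}u_ku_k^\top$. Fix a small $r$ and split $[0,T]$ into intervals of length $\theta\le cr^2$. By Lemma B.2, with probability tending to one each interval starts within $r$ of $\mathcal S$. By Lemma B.1, outside an event of probability $KT\theta r^{-8}+o(1)$, the state and $\Lambda^\epsilon$ then vary by at most $Kr$ on every interval.

These processes are therefore tight, with continuous limits. Take a subsequential limit $(Z,\Lambda,\vartheta)$, where $\vartheta$ is the limit of $T\wedge\epsilon k_\Omega$. Then $Z$ lies in $\mathcal S$, the measure $d\Lambda\succeq0$ is supported on $\mathcal N_Z$, and $Z_\vartheta\notin\Omega$ if $\vartheta<T$. We work on $[0,\vartheta]$.

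Since $\max_k|u_k|\to0$ and $\sum_k|u_k|^2$ is tight, errors of size $o(\epsilon+|u_k|^2)$ have vanishing sum. The martingale part of $z_k$ has bounded fourth moments by (8). Its limit $\mathsf M$ is thus a continuous martingale in the filtration of $(Z_t,\Lambda_t,t\wedge\vartheta)$. Equations (5) and (7) give
$$dZ=b\,dt+\mathcal R_Z[d\Lambda]+d\mathsf M,\qquad d\langle\mathsf M\rangle=ss^\top dt .$$
On an extension of the probability space, $d\mathsf M=s\,dW$ for a Brownian motion $W$.

By (6),
$$\mathbb E_k[u_{k+1}u_{k+1}^\top]=\mathcal Au_ku_k^\top\mathcal A^\top+\epsilon\,\mathcal BC\mathcal B^\top+o(\epsilon+|u_k|^2).$$
The conditional variance of $u_{k+1}u_{k+1}^\top$ is $O(\epsilon|u_k|^2+\epsilon^2)$, so its martingale part vanishes in the limit. Summing over $k$ gives
$$d\Lambda-\mathcal A\,d\Lambda\,\mathcal A^\top=\mathcal BC\mathcal B^\top dt .\tag{15}$$
On $\{\Delta(Z)>0\}$, this says that $d\Lambda=\Sigma(Z)\,dt$.

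### C.3 The edge carries no mass

Treating each value of $d_c\ge1$ separately, we can cover the edge by the sets $\{B=0\}$ of countably many charts. On such a set $A_c=-I$, and the critical block of (15) reads $0=C_{cc}\,dt$. So $Z$ spends zero time on the edge, and $\int\operatorname{tr}\Sigma(Z)\,dt\le\operatorname{tr}\Lambda_T<\infty$. The other blocks of (15) give $d\Lambda_{cs}=d\Lambda_{ss}=0$ on $\{B=0\}$.

It remains to treat $d\Lambda_{cc}$. Work between stopping times during which $Z$ stays in the chart. For a fixed $\mathsf P\succ0$, put $\varpi=\langle\mathsf P,B(Z)\rangle\ge0$. The trace of (13) gives $1/\varpi\le K\operatorname{tr}\Sigma(Z)$, so $\int dt/\varpi<\infty$.

Take $\chi\in C_c^\infty(\mathbb R)$ with $\chi'(0)=1$, apply Itô's formula to $r\chi(\varpi/r)$, and let $r\to0$. The second-order term is at most $K\int\mathbf 1_{\{\varpi\le Kr\}}\varpi^{-1}dt$, which tends to $0$. Hence $\mathbf 1_{\{B=0\}}d\varpi=0$.

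Positive definite matrices span the symmetric ones, so $\mathbf 1_{\{B=0\}}dB(Z)=0$. Let $\hat\Sigma=d\Lambda/d\operatorname{tr}\Lambda$. We have shown that, $d\operatorname{tr}\Lambda$-almost everywhere on $\{B=0\}$, the derivative of $B$ along $\mathcal R_Z[\hat\Sigma]$ is zero and $J=0$.

Taking $\dot z=\mathcal R_Z[\hat\Sigma]$ in (10) gives $\mathcal R_Z[\hat\Sigma]=0$. Next take $\dot z$ from Definition 3.1, for which $\dot B=\frac12V^\top\dot YV\succ0$. Then (10) gives $\hat\Sigma_{cc}=0$. Since $\operatorname{tr}\hat\Sigma=1$, the measure $d\Lambda$ does not charge the edge.

Thus $Z$ solves (2) at least until it leaves $\Omega$ or reaches time $T$. By the Yamada–Watanabe theorem, weak existence and pathwise uniqueness give a strong solution up to that time, unique in law. These solutions are consistent as $\Omega$ and $T$ increase, which proves (a).

Now take $\Omega\supset\mathcal C$. Every subsequential limit agrees in law with this solution up to $T\wedge T_{\mathcal C}$, and Skorokhod's representation gives (b).

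### C.4 The fast variable

By Fubini's theorem, for almost every $t$ the point $Z_t$ is almost surely off the edge. Let $n=\lceil\log^2\epsilon\rceil$, and condition on the past at step $\lfloor t/\epsilon\rfloor-n$. By the Markov property it suffices to prove:

> If $y_0\to z$ with $\Delta(z)>0$, then $u_n/\sqrt\epsilon$ converges in law to $\mathcal N(0,\Sigma(z))$.

Use the chart centered at $z$, in which $\|A\|\le1-c$. By Lemma B.1 there are radii $r_\epsilon\to0$ such that, with probability tending to one, the first $n$ iterates stay within $r_\epsilon$ of $z$. Set $v_k=0$ once this fails. Then (6) gives $\mathbb E|v_k|\le(1-c)^k+K\sqrt\epsilon$.

Hence $v_{n-j}/\sqrt\epsilon$ is bounded in $L^1$, uniformly for $j\le n/2$. Unroll (6) over the last $j$ steps, with $j$ fixed. Their noises converge jointly to independent $\mathcal N(0,C)$ vectors, and the remaining term is $O((1-c)^j)$ in $L^1$. Letting $j\to\infty$ proves the claim. Since $\nabla f_\epsilon(x)=H\delta+O(|u|^2+\epsilon)$, part (c) follows. ∎

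## Appendix D. Proof of Theorem 4.2

Stop $Z$ at $T_{\mathcal C}$, and let $\mathcal L$ be the generator of (2). All cutoffs below are supported in a small neighborhood $U'$ of $z_*$, whose closure lies in the interior of $\mathcal C$.

**Local form.** Near $z_*$ the function $\Delta$ is smooth, and $A_c=-1+\Delta+O(\Delta^2)$. Thus $\Sigma_{cc}=C_{cc}/(2\Delta)+O(1)$, while the other blocks are bounded. Consequently
$$\mathbb E\big[|\Gamma_t|^q\,\big|\,Z_t\big]\asymp\Delta^{-q/2},\qquad \mathcal L\Delta=\frac\alpha\Delta,\qquad d\langle\Delta(Z)\rangle=\varsigma^2dt,$$
where $\alpha$ and $\varsigma^2$ are continuous up to the edge.

At $z_*$ we have $\dot\Delta=\mathbf w^\top\dot Y\mathbf w$ and $H\mathbf w=\tau D^{-1}\mathbf w$. When $\Sigma^{xx}=\mathbf w\mathbf w^\top$, the force is $\mathcal R=(-\frac12\mathbf n,\ \gamma\tau^2|E_iD^{-1}\mathbf w|^2)$. Therefore, at $z_*$,
$$\varsigma^2=\mathbf n^\top C\mathbf n,\qquad \alpha=\frac{\mathbf w^\top C\mathbf w}4\Big(\mathbf n^\top D^{-1}\mathbf n+2\gamma\tau^3\sum_i|\phi'(\nu_i)||E_iD^{-1}\mathbf w|^4\Big).$$
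Regularity gives $\alpha>0$, and $\varkappa=2+4\alpha/\varsigma^2$.

For any cutoff $\psi$ we have $\mathcal L(\psi\Delta)=\psi\alpha/\Delta+O(1)$. Hence
$$\mathbb E\int_0^T\psi\,\Delta^{-1}dt<\infty.\tag{16}$$

Let $p>1$ with $p\ne2$, and let $l\ge2p+2$ be an integer. For a cutoff $0\le\psi\le1$ and $r\in[0,1]$, put
$$\rho=\Delta+r,\qquad \Phi_r=\frac{\psi^l\rho^{2-p}}{2-p}.$$
The drift of $Z$ is $O(1/\Delta)$, so
$$\mathcal L\Phi_r=\frac{\psi^{l-2}\rho^{1-p}}\Delta\Big(\psi^2\Big[\alpha-\frac{p-1}2\,\varsigma^2\,\frac\Delta\rho\Big]+O(\rho)\Big).\tag{17}$$
Where $\psi^2\le K\rho$, the whole expression is $O(\rho/\Delta)$ by the choice of $l$. Elsewhere the bracketed term dominates, provided it is bounded away from zero.

**Proof of (a).** Let $2<2p<\varkappa$. For small $U'$, the bracket in (17) is at least $c$. Take $\psi=1$ on $\overline U$. Then
$$\mathcal L\Phi_r\ge c\,\psi^l\rho^{-p}-K\Delta^{-1}\mathbf 1_{\operatorname{supp}\psi}.$$
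Both $\sup\Phi_r$ and $|\Phi_r(z_0)|$ are bounded uniformly in $r$. Dynkin's formula, (16), and monotone convergence as $r\to0$ give $\mathbb E\int_0^T\psi^l\Delta^{-p}dt<\infty$. Choosing $p\ge q/2$ shows that $I_q<\infty$.

If $\varkappa>4$, take $p>2$ and stop also at the first visit to the edge in $\overline U$. Dynkin's formula bounds the expectation of $-\Phi_r\ge0$ at the stopping time, uniformly in $r$. The probability of a visit is thus $O(r^{p-2})$, hence zero.

**Proof of (b).** Let $\varkappa<2p\le q$. Take $\psi$ supported in $U$ and equal to $1$ near $z_*$. For small $U$, (17) gives
$$\mathcal L\Phi_0\le-c\,\psi^l\Delta^{-p}+K .\tag{18}$$
Suppose that $I_q<\infty$. Since $|\mathcal L\Phi_r|\le K\mathbf 1_U\Delta^{-p}$, Dynkin's formula passes to the limit $r\to0$. In particular, $\mathsf m(t)=\mathbb E[\psi^l\Delta^{2-p}(Z_t)]$ is finite and absolutely continuous on $[0,T]$.

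If $p>2$, then (18) and Jensen's inequality give $\mathsf m'\ge c\,\mathsf m^{p/(p-2)}-K$. For $z_0$ close to $z_*$, the value $\mathsf m(0)$ is large, and $\mathsf m$ blows up before time $T$. This is a contradiction.

If $p<2$, then $\Phi_0\ge0$, and (18) gives
$$c\,\mathbb E\int_0^t\psi^l\Delta^{-p}\,dt'\le\mathsf m(0)+Kt .\tag{19}$$
Fix a small $r'$, and then a small $t\le T$. By Lemma B.1 and Theorem 4.1, a solution started within $r'$ of $z_*$ stays within $Kr'$ of it up to time $t$, with probability at least $\frac12$. The left side of (19) is therefore at least $c\,t\,(r')^{-p}$. Since $\mathsf m(0)\to0$ as $z_0\to z_*$, this contradicts (19). Thus $I_q=\infty$.

Finally, let $\varkappa<2p<4$, and suppose that almost surely the edge is not touched in $U$. Then Itô's formula applies directly to $\Phi_0$. Localization gives (19), and we reach the same contradiction. ∎

## Appendix E. Proof of Theorem 4.3

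**The generator.** Since $C$ is isotropic, the oscillations decouple in an eigenbasis of $H$. For an eigenvalue $\lambda>0$ of $\eta H$, the displacement is the autoregression
$$\delta_{k+1}=\big(1+\beta-(1-\beta)\lambda\big)\delta_k-\beta\delta_{k-1}-(1-\beta)\eta\,\xi_{k+1}.$$
Its stationary variance is
$$\frac{\tau\eta^2\sigma^2}{2\lambda(\tau-\lambda)}=\frac{\eta^2\sigma^2}2\Big(\frac1\lambda+\frac1{\tau-\lambda}\Big).$$
This gives the covariance of $\Gamma$ in (4). The tangential block of $\Sigma^{xx}$ does not contribute to the drift, because $P\dot HP=0$. Hence
$$\tfrac12P\nabla^3g[\Sigma^{xx}]=\frac{\eta\sigma^2}4\nabla_M\big(\log\det{}'H-\log\det(\tau I-\eta H)\big).$$
The noise and the term $\frac12\partial_x^2\pi[DCD]$ together form a Brownian motion on $M$ with variance $\eta^2\sigma^2$. If $\mathsf p$ denotes the density of $\mu$, then on $\{\Delta>0\}$,
$$\mathcal L\varphi=\frac{\eta^2\sigma^2}{2\mathsf p}\operatorname{div}_M(\mathsf p\,\nabla_M\varphi).$$

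**Invariance.** We have $\mathsf p\le K\sqrt\Delta$. Lemma A.1(ii) then gives
$$\mu(\Delta\le r)\le Kr^{3/2},\qquad\text{and so}\qquad\int\Delta^{-1}d\mu<\infty .\tag{20}$$
Integrate $\mathcal L\varphi$ by parts against the Lipschitz cutoff $\min\{1,(\Delta/r-1)_+\}$. The result is $O(\sqrt r)$. Thus $\int\mathcal L\varphi\,d\mu=0$ for every smooth $\varphi$.

We use the superposition principle (Trevisan, 2016, Theorem 2.5). It concerns a narrowly continuous curve of probability measures on $\mathbb R^d$ that solves a Fokker–Planck equation, with drift and diffusion matrix integrable along the curve. It states that this curve is the family of marginals of a solution to the associated martingale problem.

By (20), the principle applies to the constant curve $\mu$. The resulting continuous process lies in $\mathcal S$ and has $\mathbb E\int_0^T\operatorname{tr}\Sigma\,dt<\infty$, so it solves (2). By uniqueness, $\mu$ is invariant.

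**Uniqueness of the invariant law.** Solutions spend zero time on the edge, so no invariant law charges it. On the connected set $\{\Delta>0\}$, the killed diffusion is elliptic with smooth coefficients and has a positive transition density. Every invariant law therefore charges every subset of positive volume. If there were two invariant laws, the positive and negative parts of their difference would be invariant and mutually singular. This is impossible.

**The iterates.** Take $\Omega\supset\mathcal S$. By Lemma B.2, the laws of $y_k$ are tight and their limit points are supported on $\mathcal S$. Shifting the uniform index $k$ by $\lfloor t/\epsilon\rfloor$ changes the law by $o(1)$ in total variation. Theorem 4.1 holds for every convergent sequence of starting points, so each limit point is invariant and equals $\mu$.

Now shift $k$ by $\lceil\log^2\epsilon\rceil$ and apply the claim in Section C.4. This gives the joint convergence to $(X,\Gamma)$.

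**The tail.** By (4), $\mathbb P(|\Gamma|>R\mid X)\le Ke^{-cR^2\Delta}$. For large $R$, this conditional probability is at least $c$ when $\Delta\le R^{-2}$. The first bound and (20) give $\mathbb P(|\Gamma|>R)\le KR^{-3}$.

Near a simple edge point, $\Delta$ is smooth with nonzero gradient and $\mathsf p\asymp\sqrt\Delta$. Hence $\mu(\Delta\le R^{-2})\ge cR^{-3}$, which gives the matching lower bound. ∎
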